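# A short proof of bootstrap validity for simultaneous inference on monotone trends under nonstationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Wu constructed joint simultaneous confidence bands (SCBs) for the monotone trends of a nonstationary time series of growing dimension. Their main theorem combines a Gaussian approximation of a rearranged local linear estimator with the consistency of a bootstrap. We give a short, self-contained proof of that theorem. The rearrangement is controlled by comparison with a straight line, the Gaussian approximation by one Lindeberg telescoping sum, and the bootstrap by an entrywise comparison of covariances. No expansion of inverse functions, strong invariance principle or trace-norm estimate is used. The proof needs only part of the original rate condition and gives smaller error bounds in both conclusions.

## 1 Introduction

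Many trends, such as regional temperature curves, are believed to be smooth and increasing. A convenient way to estimate them is to smooth the data and then rearrange the fit; see Dette et al. (2006) and Chernozhukov et al. (2009). Uniform rates for rearranged estimators were obtained by Neumeyer (2007), pointwise limits by Anevski and Fougères (2019), and limits for flat targets by Dette et al. (2026).

Luo and Wu (2025), henceforth LW, developed simultaneous inference for many such trends under nonstationary noise. Their main result is their Theorem 4.1, and theirs is the only proof of it that we know. Our goal is a simpler proof of the whole theorem.

We start from the observation that its hypotheses force the smoothing bandwidth $h$ to satisfy $n^{-1/6}\le h\le n^{-1/7}$. In this range the preliminary estimator is almost linear on the window seen by the rearrangement. Moreover, a Gaussian coupling with relative error $h^{1/4}$ is already better than the theorem requires, and such a coupling is easy to construct. Table 1 lists the resulting changes.

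**Table 1.** Ingredients of the two proofs.

| Step | LW | This paper |
|---|---|---|
| Rearrangement | Second-order expansions of the inversion map | One deterministic inequality |
| Gaussian approximation | Strong invariance principle of Mies and Steland (2023) | One Lindeberg sum, proved here |
| Covariance estimation | Maximal trace-norm bound, also based on Mies and Steland (2023) | Scalar weighted averages |
| Bootstrap | A second sequential coupling and a second expansion | Gaussian interpolation on a fixed grid |

The ingredients have precedents. Anevski and Fougères (2019) use order preservation, translation equivariance and localization for the unsmoothed rearrangement. Our Lemma 3.1 is a quantitative form of these ideas for the smoothed, discretized one. First-order equivalence with the unconstrained estimator at a fixed point is due to Dette et al. (2006).

Our coupling is of Yurinskii type; see Pollard (2002, Chapter 10) and, for the maximum norm and dependent data, Cattaneo et al. (2025). For Lindeberg's method under dependence see Rio (1995). The Gaussian comparison follows Chernozhukov et al. (2015), and the block bootstrap goes back to Zhou (2013). Beyond elementary facts, we quote only the three general tools stated in Section A.6.

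Section 2 fixes notation. Section 3 states the inequality for the rearrangement, Section 4 the main results, and Section 5 their scope. All proofs are in Section A.

## 2 Notation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the largest absolute entry of a vector or matrix, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. Constants in $O(\cdot)$ and $\lesssim$ do not depend on $n$, the coordinate or the time point. Put $t_j=j/n$ and $u_i=i/N$. Our bandwidths $h,b$ are the $h_r,h_d$ of LW.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-\kappa})$ for every $\kappa$. As in Erdős et al. (2013), $Y\prec a$ means that for each $\epsilon>0$ we have $|Y|\le n^\epsilon a$ w.o.p., uniformly in any deterministic indices. This relation absorbs logarithms and is preserved by maxima over polynomially many indices. By Markov's inequality, it holds if every $\|Y\|_r/a$ is bounded by a constant times a power of $\log n$.

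## 3 Monotone rearrangement and a comparison inequality

We begin with a single series $y_j=m(t_j)+e_j$. Let $K_r,K_d$ be symmetric probability densities supported on $[-1,1]$, and let $F$ be the distribution function of $K_d$. Let $\hat m_h$ be the local linear estimator with kernel $K_r$ and bandwidth $h$. Its jackknife version is $\tilde m=2\hat m_{h/\sqrt2}-\hat m_h$.

The monotone estimator $\hat m_I(t)$ is a solution $y$ of $\Phi(y)=t$, where
$$
\Phi(y)=\frac1N\sum_{i=1}^N F\Big(\frac{y-\tilde m(u_i)}b\Big).
$$
The function $\Phi$ is continuous and nondecreasing. With $J=[h,1-h]$, inference is made on the random interval
$$
\hat{\mathcal T}=\big[\Phi(\min_J\tilde m),\ \Phi(\max_J\tilde m)\big]\cap[b\log b^{-1},\ 1-b\log b^{-1}].
$$

The next lemma says that, up to discretization, rearranging moves a function by no more than its local distance from a line.

**Lemma 3.1.** *Suppose that $m'\ge M>0$, $\sup_{[0,1]}|\tilde m-m|\le b$ and $Nb\ge M$. Put $\delta=3b/M$. For every $t\in[\delta,1-\delta]$,*
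$$
|\hat m_I(t)-\tilde m(t)|\le\sup_{|u-t|\le\delta}\big|\tilde m(u)-\tilde m(t)-m'(t)(u-t)\big|+\frac{2m'(t)}N .
$$

## 4 Joint SCBs for many monotone trends

Now let $y_{jk}=m_k(t_j)+e_{jk}$ for $j\le n$ and $k\le p$. Applying Section 3 to coordinate $k$, with bandwidths $h_k\asymp h$ and $b_k\asymp b$ uniformly in $k$, defines $\tilde m_k$, $\Phi_k$, $\hat m_{I,k}$, $J_k$ and $\hat{\mathcal T}_k$. From here on, $\hat{\mathcal T}=\bigcap_k\hat{\mathcal T}_k$.

### 4.1 Assumptions

The errors are centred and have the form $e_j=G(t_j,\Upsilon_j)\in\mathbb R^p$, where $\Upsilon_j=(\dots,\varepsilon_{j-1},\varepsilon_j)$ and the $\varepsilon_j$ are i.i.d. Let $\Upsilon_i'$ be $\Upsilon_i$ with $\varepsilon_0$ replaced by an independent copy. The physical dependence measure of Wu (2005) and the long-run covariance are
$$
\delta_q(i)=\sup_u\|G(u,\Upsilon_i)-G(u,\Upsilon_i')\|_q,\qquad
\Sigma(u)=\sum_{i\in\mathbb Z}\operatorname{Cov}\big(G(u,\Upsilon_0),G(u,\Upsilon_i)\big).
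$$
Write $\Sigma_j=\Sigma(t_j)$ and $v_j=\|G(t_j,\Upsilon_0)-G(t_{j-1},\Upsilon_0)\|_2$. For some $\Theta=\Theta(p)$, $q\ge2$ and $\alpha_0,\chi\in(0,1)$, we assume the following.

- **(A1)** Each $m_k''$ is Lipschitz. The Lipschitz constants and $\sup|m_k'|$ are bounded uniformly in $k$.
- **(A2)** $m_k'\ge M>0$ for all $k$.
- **(B1)** $\max(p,\Theta)=O(n^{\alpha_0})$ and $\sup_u\|G(u,\Upsilon_0)\|_q\lesssim\Theta$.
- **(B2)** $\delta_q(i)\lesssim\Theta\chi^i$.
- **(B3)** $\sum_{j=2}^n v_j\lesssim\Theta$.
- **(B4)** The eigenvalues of all $\Sigma(u)$ lie in a fixed interval $[\underline\Lambda,\Lambda]\subset(0,\infty)$.
- **(B5)** $\mathbb E\exp(c|e_{jk}|)\lesssim1$ for some constant $c>0$.
- **(C1)** $K_r$ and $K_d$ are Lipschitz on $\mathbb R$.
- **(C2)** $n=O(N)$, $nh^3\to\infty$, $nh^7\to0$, $b=o(h)$, $Nb^3\to\infty$ and $R_n=o(b)$, where $R_n=h^2+\log^3n/\sqrt{nh}$.
- **(C3)** The bootstrap window size $L$ satisfies $p\Theta^2(\sqrt{npL}+n/L)=o(nh^2)$.

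**Remark 4.1.** Conditions (A1)–(C2) are those of LW, with two differences in wording. The uniform bound on $m_k'$ is written out; LW use it in their proofs as part of (A1). Our (C1) asks for less than their bounded second derivatives and includes the Epanechnikov kernel. Condition (C3) follows from their rate condition; see Remark 4.2.

### 4.2 Gaussian approximation

Let $\tilde K_r(x)=2\sqrt2K_r(\sqrt2x)-K_r(x)$ and $\nu_a=\int_{-u/h_k}^{(1-u)/h_k}x^aK_r(x)\,dx$. With $x_j=(t_j-u)/h_k$, define
$$
w_{jk}(u)=\frac1{nh_k}\,\frac{\nu_2-\nu_1x_j}{\nu_0\nu_2-\nu_1^2}\,\tilde K_r(x_j),\qquad
W_{ik}(t)=\frac{m_k'(t)}{Nb_k}K_d\Big(\frac{m_k(u_i)-m_k(t)}{b_k}\Big).
$$
For an array $z=(z_{jk})$ put $Z_k^z(u)=\sum_jw_{jk}(u)z_{jk}$. Given independent $V_j\sim N_p(0,\Sigma_j)$, the Gaussian process of LW is
$$
\mathcal V_k(t)=\sum_{i=1}^NW_{ik}(t)Z_k^V(u_i).
$$

**Proposition 4.1.** *Under (A1)–(C3), an extension of the probability space carries independent $V_j\sim N_p(0,\Sigma_j)$ such that*
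$$
\max_k\sup_{t\in\hat{\mathcal T}}|m_k(t)-\hat m_{I,k}(t)-\mathcal V_k(t)|=O_p(r_n),\qquad r_n=b^2+h^3+\frac{h^{1/4}}{\sqrt{nh}}. \tag{4.1}
$$
*Moreover, $r_n\lesssim(R_n^2+b^3)/b$.*

### 4.3 Bootstrap algorithm and main theorem

**Algorithm 1** (the bootstrap of LW in multiplier form).

1. Compute the residuals $\hat e_{jk}=y_{jk}-\tilde m_k(t_j)$. Put $D_j=L^{-1/2}\sum_{i=j-L+1}^j\hat e_i$ for $j\ge L$, and $D_j=0$ for $j<L$.
2. Draw i.i.d. standard normal $\zeta_j$, independent of everything else, and set $V_j^*=\zeta_jD_j$.
3. Set $\hat W_{ik}(t)=K_d\big(\{\tilde m_k(u_i)-\hat m_{I,k}(t)\}/b_k\big)$ and $W^*_{ik}(t)=\hat W_{ik}(t)/\sum_{i'}\hat W_{i'k}(t)$. Compute
$$\mathcal V_k^*(t)=\sum_{i=1}^NW_{ik}^*(t)Z_k^{V^*}(u_i).$$
4. Report $\hat m_{I,k}\pm\hat q_{1-\alpha}$, where $\hat q_{1-\alpha}$ is the conditional $(1-\alpha)$-quantile of $\max_k\sup_{\hat{\mathcal T}}|\mathcal V_k^*|$.

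The matrices $D_jD_j^\top$ are the increments of LW's cumulative covariance estimator, so the $V_j^*$ have the conditional law they prescribe. Put
$$
T=\sqrt{nh}\max_k\sup_{\hat{\mathcal T}}|\mathcal V_k|,\qquad T^*=\sqrt{nh}\max_k\sup_{\hat{\mathcal T}}|\mathcal V^*_k|.
$$

**Theorem 4.1.** *Under (A1)–(C3), the approximation (4.1) holds and*
$$
\sup_{x\in\mathbb R}\big|\mathbb P(T\le x)-\mathbb P(T^*\le x\mid\Upsilon_n)\big|=O_p(h^{1/7}). \tag{4.2}
$$

**Remark 4.2.** This contains Theorem 4.1 of LW. Their condition (4.13) includes $\rho_n\sqrt{nh\log(Np)}\to0$, where by definition
$$
\rho_n\ge\frac{(n\varphi_np)^{1/4}}{nh},\qquad\varphi_n\ge\Theta^2(\sqrt{npL}+n/L).
$$
Hence $p\varphi_n=o(nh^2)$, which gives (C3). Their first conclusion, (4.8), is (4.1) with $r_n$ replaced by
$$
\frac{R_n^2+b^3}b+\frac{\Theta\sqrt{n\log n}\,(p/n)^{(q-2)/(6q-4)}}{nh},
$$
and the first term alone dominates $r_n$. Their second conclusion, (4.14), is that the left side of (4.2) tends to zero in probability.

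LW also report a rate for (4.14), which is at least $(nh\rho_n^2)^{1/4}$. Since $\varphi_n\gtrsim n^{2/3}$ and $h\le n^{-1/7}$, that rate is $\gtrsim n^{-1/168}$, whereas $h^{1/7}\le n^{-1/49}$.

## 5 Discussion

The proof covers every choice of $p,N,L,h,b$ admitted by Theorem 4.1 of LW, including those for which $b/h$ or $R_n/b$ tends to zero arbitrarily slowly. It accounts for the dependence between $\hat{\mathcal T}$ and $\mathcal V$. It also accounts for the difference between $w_{jk}$ and the exact jackknife weights near the boundary.

LW state their Gaussian approximation separately without the rate condition of the theorem, and they also treat time-varying regression and weakly monotone trends. We make no claim about those statements. Lemma 3.1 applies to any preliminary estimator, so it may be useful for the regression problem too.

## A Proofs

Throughout, $n$ is large, $s=(nh)^{-1/2}$ and $\ell=\lceil\log^2n\rceil$. A point is *near $J_k$* if its distance from $J_k=[h_k,1-h_k]$ is $O(b)$.

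Conditioning $G(u,\Upsilon_j)$ on $\varepsilon_{j-i},\dots,\varepsilon_j$ for $i=0,1,\dots$ gives a martingale whose $i$th increment has $L^2$ norm at most $\delta_2(i)$. Therefore
$$
\big\|G(u,\Upsilon_j)-\mathbb E\{G(u,\Upsilon_j)\mid\varepsilon_{j-i+1},\dots,\varepsilon_j\}\big\|_2\lesssim\Theta\chi^i,\qquad
\big|\operatorname{Cov}(G(u,\Upsilon_{j-i}),G(u,\Upsilon_j))\big|_\infty\lesssim\Theta^2\chi^i. \tag{A.1}
$$
The second bound follows from the first because the conditional expectation is independent of $\Upsilon_{j-i}$. Together with (B4), it gives $\Theta\gtrsim1$.

Condition (C3) says that $p\Theta^2/L=o(h^2)$ and $p^3\Theta^4L=o(nh^4)$. Multiplying these gives $p^4\Theta^6=o(nh^6)=o(1/h)$. Consequently
$$
n^{-1/6}\le h\le n^{-1/7},\qquad h^{-2}\le L\le nh^4\le h^{-3},\qquad p^2s\le h^{5/2},\qquad\Theta^2\le h^{-1}. \tag{A.2}
$$
From (C2) we have $h^2=o(b)$, $b=o(h)$ and $1/N=o(b^3)$. We use these relations freely. In particular, for small $\epsilon>0$,
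$$
n^\epsilon sb/h\le b^2+n^{2\epsilon}s^2/h^2\le b^2+n^{2\epsilon}sh^{1/2}\le r_n. \tag{A.3}
$$

Put $\bar e_j=\mathbb E(e_j\mid\varepsilon_{j-\ell+1},\dots,\varepsilon_j)$. By (B5), its coordinates have bounded moments of every order. By (A.1), $\sum_j|e_j-\bar e_j|\le1/n$ w.o.p.

Call an array $z$ *regular* if $\sum_jc_jz_{jk}\prec|c|$ uniformly in $k$ and in deterministic $c\in\mathbb R^n$. The arrays $e,\bar e,V$ are regular by Lemma A.5, and $V^*$ is regular by Lemma A.2.

The main results are proved first. Each subsection below relies only on later ones.

### A.1 Proofs of main results

#### A.1.1 Proof of Proposition 4.1

By Lemma A.3, w.o.p. every $t\in\hat{\mathcal T}$ is near every $J_k$. For such $t$ and $|u-t|\le3b_k/M$, Lemma A.4 and (A.3) give, w.o.p.,
$$
\tilde m_k(u)-m_k(u)=Z_k^e(u)+O(r_n)=Z_k^e(t)+O(r_n).
$$
Since $m_k''$ is bounded, the right side of Lemma 3.1 is $O(r_n)$. Thus
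$$
\hat m_{I,k}(t)-m_k(t)=Z_k^e(t)+O(r_n).
$$

Next, $W_{ik}(t)$ vanishes unless $|u_i-t|\le b_k/M$. For these $O(Nb)$ indices, the argument of $K_d$ is $m_k'(t)(u_i-t)/b_k+O(b)$. A Riemann sum therefore gives, for $t$ near $J_k$,
$$
\sum_iW_{ik}(t)=1+O\big(b+(Nb)^{-1}\big)=1+O(b). \tag{A.4}
$$
By Lemma A.4(i), $\mathcal V_k(t)-Z_k^V(t)\prec sb/h$, uniformly in $k$ and $t$. Hence, w.o.p.,
$$
m_k(t)-\hat m_{I,k}(t)-\mathcal V_k(t)=-Z_k^e(t)-Z_k^V(t)+O(r_n),
$$
and the coupling of Lemma A.1 proves (4.1). Finally,
$$
h^3+sh^{1/4}\le2h^{8/3}=2(b^2)^{1/3}(h^4/b)^{2/3}\lesssim b^2+R_n^2/b.\qquad\square
$$

#### A.1.2 Proof of Theorem 4.1

Let $\mathcal G$ be an equally spaced grid, with spacing of order $h^2$, in the deterministic interval $\mathcal T$ of Lemma A.3. For $k\le p$ and $t\in\mathcal G$ define
$$
a_{jk}(t)=\sum_iW_{ik}(t)w_{jk}(u_i),\qquad X_{kt}=s^{-1}\sum_ja_{jk}(t)V_{jk},\qquad X^*_{kt}=s^{-1}\sum_ja_{jk}(t)V^*_{jk}.
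$$
The vector $X$ is Gaussian, and $X^*$ is Gaussian given $\Upsilon_n$. They have the same deterministic coefficients and dimension $d\lesssim ph^{-2}\le n$.

**Step 1: reduction to the grid.** We show that
$$
T-|X|_\infty\prec h,\qquad T^*-|X^*|_\infty\prec h. \tag{A.5}
$$
Work on the events of Lemmas A.3 and A.4(ii). Every $t\in\hat{\mathcal T}$ is within $O(h^2)$ of some $t'\in\mathcal G$, and conversely. Fix such a pair and suppress $k$. The three numbers
$$
m(u_i)-m(t'),\qquad m(u_i)-m(t),\qquad\tilde m(u_i)-\hat m_I(t)
$$
differ by $O(h^2)=o(b)$. The corresponding values of $K_d$ therefore differ by $O(h^2/b)$, and they vanish unless $|u_i-t'|\lesssim b$.

It follows that $W(t)$ and $m'(t')\hat W(t)/(Nb_k)$ are both within $O(h^2/b)$ of $W(t')$ in the $\ell_1$ norm. By (A.4) and $b\le h^2/b$, the second of these vectors has total mass $1+O(h^2/b)$. So its normalization $W^*(t)$ is well defined and is also within $O(h^2/b)$ of $W(t')$.

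Thus both $\pi=W(t)-W(t')$ and $\pi=W^*(t)-W(t')$ satisfy $\sum_i|\pi_i|\lesssim h^2/b$. By (A.4), both also satisfy $|\sum_i\pi_i|\lesssim b$. For $Z=Z^V$ or $Z^{V^*}$, Lemma A.4(i) now gives, simultaneously for all pairs,
$$
\Big|\sum_i\pi_iZ(u_i)\Big|\le\sum_i|\pi_i|\,|Z(u_i)-Z(t')|+\Big|\sum_i\pi_i\Big|\,|Z(t')|\prec\frac{h^2}b\cdot\frac{sb}h+bs\lesssim sh.
$$
This proves (A.5).

**Step 2: covariances.** By (A.4) and Lemma A.4(i), the sequence $j\mapsto a_{jk}(t)$ is $O(s^2)$, has increments $O(s^4)$, has $O(s^{-2})$ nonzero terms and sums to $1+o(1)$. The Cauchy–Schwarz inequality and (B4) give
$$
\operatorname{Var}X_{kt}\ge\underline\Lambda s^{-2}\sum_ja_{jk}(t)^2\gtrsim1.
$$
Lemma A.2(ii) applies to $c_j=s^{-2}a_{jk}(t)a_{jk'}(t')$ for any $k,k'$ and $t,t'\in\mathcal G$. It yields
$$
\Delta:=\big|\operatorname{Cov}(X^*\mid\Upsilon_n)-\operatorname{Cov}X\big|_\infty\prec h^{1/2}.
$$

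**Step 3: comparison.** Put $\sigma=h^{1/6}$, $\beta=\sigma^{-1}\log(2d)$ and $\psi(v)=\beta^{-1}\log\sum_a2\cosh(\beta v_a)$. Then
$$
|v|_\infty\le\psi(v)\le|v|_\infty+\sigma,\qquad\sum_a|\partial_a\psi|\le1,\qquad\sum_{a,a'}|\partial_a\partial_{a'}\psi|\le2\beta.
$$
Fix a smooth nonincreasing $\phi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $x\in\mathbb R$, the function $g(v)=\phi(\{\psi(v)-x\}/\sigma)$ satisfies
$$
1\{|v|_\infty\le x\}\le g(v)\le1\{|v|_\infty\le x+2\sigma\},\qquad\sum_{a,a'}|\partial_a\partial_{a'}g|\lesssim\sigma^{-2}\log n.
$$
For independent centred Gaussian vectors $Y_0,Y_1$, integration by parts gives
$$
\mathbb Eg(Y_1)-\mathbb Eg(Y_0)=\frac12\int_0^1\big\langle\operatorname{Cov}Y_1-\operatorname{Cov}Y_0,\ \mathbb E\nabla^2g(\sqrt\lambda\,Y_1+\sqrt{1-\lambda}\,Y_0)\big\rangle\,d\lambda.
$$
Hence $|\mathbb E\{g(X^*)\mid\Upsilon_n\}-\mathbb Eg(X)|\lesssim\Delta\sigma^{-2}\log n$, uniformly in $x$.

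Let $H$ be the distribution function of $|X|_\infty$. Each difference in (A.5) exceeds $\sigma$ in absolute value with probability $O(1/n)$, and so with conditional probability $O_p(1/n)$. Therefore both $\mathbb P(T\le x)$ and $\mathbb P(T^*\le x\mid\Upsilon_n)$ lie between $H(x-3\sigma)$ and $H(x+3\sigma)$, up to a uniform error $O(\Delta\sigma^{-2}\log n)+O_p(1/n)$.

By Nazarov's inequality and Step 2, $H(x+3\sigma)-H(x-3\sigma)\lesssim\sigma\sqrt{\log n}$. Since $\Delta\sigma^{-2}\prec h^{1/6}$, we obtain (4.2). $\square$

### A.2 A lemma of Gaussian approximation

**Lemma A.1.** *On an extension of the probability space there are independent $V_j\sim N_p(0,\Sigma_j)$ with*
$$\max_k\sup_{[0,1]}|Z_k^e+Z_k^V|=o_p(sh^{1/4}).$$

*Proof.* Take an equally spaced grid $\mathcal U\subset[0,1]$ with spacing of order $h^{4/3}$, and let $d=p\,\#\mathcal U\lesssim ph^{-4/3}$. Define $A_j:\mathbb R^p\to\mathbb R^d$ by $(A_jx)_{k,u}=s^{-1}w_{jk}(u)x_k$. Each row of $A_j$ has at most one nonzero entry, and each column has $O(h^{-1/3})$. By Lemma A.4(i),
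$$
|A_jx|_\infty\lesssim s|x|,\qquad|A_jx|\lesssim sh^{-1/6}|x|,\qquad|A_i-A_j|_\infty\lesssim|i-j|s^3. \tag{A.6}
$$
Put $\xi_j=A_j\bar e_j$ and $\eta_j=A_jV_j$, where for now $V$ is independent of the $\varepsilon_j$.

Let $f$ be 1-Lipschitz for $|\cdot|_\infty$. Put $\sigma=h^{1/3}$ and $g(x)=\mathbb Ef(x+\sigma\gamma)$ with $\gamma\sim N_d(0,I)$. Then $|f-g|\lesssim\sigma\sqrt{\log n}$. Placing one derivative on $f$ and the others on the Gaussian density gives
$$
\begin{aligned}
|\nabla^2g[v,v']|&\le\sigma^{-1}|v|_\infty\,\mathbb E|\langle\gamma,v'\rangle|\le\sigma^{-1}|v|_\infty|v'|,\\
|\nabla^3g[v,v,v]|&\le\sigma^{-2}|v|_\infty\,\mathbb E\big|\langle\gamma,v\rangle^2-|v|^2\big|\le2\sigma^{-2}|v|_\infty|v|^2.
\end{aligned}
$$

Set $S_j=\sum_{i\le j-2\ell}\xi_i+\sum_{i>j}\eta_i$ and $U_j=\sum_{j-2\ell<i<j}\xi_i$, with all indices in $\{1,\dots,n\}$. Then
$$
g\Big(\sum_j\xi_j\Big)-g\Big(\sum_j\eta_j\Big)=\sum_j\big\{g(S_j+U_j+\xi_j)-g(S_j+U_j+\eta_j)\big\}.
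$$
Expand both terms to second order at $S_j$ and take expectations. Three independence relations hold:

- $\eta_j$ is independent of $(S_j,U_j)$;
- $\xi_j$ is independent of $(S_j,\xi_i)$ when $i\le j-\ell$;
- $(\xi_i,\xi_j)$ is independent of $S_j$ when $j-\ell<i\le j$.

So the first-order terms vanish, and the second-order terms equal $\frac12\langle\mathbb E\nabla^2g(S_j),\Delta_j\rangle$, where
$$
\Delta_j=\mathbb E\xi_j\xi_j^\top+\sum_{j-\ell<i<j}\mathbb E(\xi_i\xi_j^\top+\xi_j\xi_i^\top)-A_j\Sigma_jA_j^\top.
$$
Replacing $A_i$ by $A_j$ and using (A.6) gives $|\Delta_j|_\infty\lesssim s^2|\Gamma_j-\Sigma_j|_\infty+\ell^2s^4$, with $\Gamma_j$ as in Section A.3. By Lemma A.2(i) and (A.2), the second-order terms sum to at most a constant times
$$
d^2\sigma^{-1}\ell^2s^2(\Theta^2+h^{-1})\lesssim\ell^2p^2s^2h^{-4}\le\ell^2h.
$$
Since $\|\bar e_j\|_3+\|V_j\|_3\lesssim\sqrt p$, (A.6) and Hölder's inequality bound the sum of the remainders by a constant times
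$$
n\sigma^{-2}(\ell s\sqrt p)^3h^{-1/3}=\ell^3p^{3/2}sh^{-2}\le\ell^3h^{1/2}.
$$
Thus $|\mathbb Ef(\sum\xi_j)-\mathbb Ef(\sum\eta_j)|\lesssim h^{1/3}\sqrt{\log n}$ for every such $f$.

By Kantorovich–Rubinstein duality, the two sums have a coupling whose expected $|\cdot|_\infty$-distance obeys the same bound. On an extension of the original space, draw the second sum from this coupling given the first. Then draw $(V_j)$ from its Gaussian conditional law given $\sum_jA_jV_j$. This gives
$$
\max_k\max_{\mathcal U}|Z_k^{\bar e}-Z_k^V|=O_p\big(sh^{1/3}\sqrt{\log n}\big).
$$
Replacing $\bar e$ by $e$ costs $O(s^2/n)$ w.o.p. By Lemma A.4(i), passing from $\mathcal U$ to $[0,1]$ costs $\prec sh^{1/3}$. Finally, replace $V$ by $-V$. $\square$

### A.3 Covariance estimation

Let $\Gamma_j=\mathbb E\bar e_j\bar e_j^\top+\sum_{i\ge1,\ j-\ell<i<j}\mathbb E(\bar e_i\bar e_j^\top+\bar e_j\bar e_i^\top)$.

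**Lemma A.2.** *(i) We have $\sum_j|\Gamma_j-\Sigma_j|_\infty\lesssim\ell^2\Theta^2$.*

*(ii) The array $V^*$ is regular. Uniformly over deterministic $c$ with $\max_j|c_j|+\sum_j|c_{j+1}-c_j|\lesssim s^2$ and $\sum_j|c_j|\lesssim1$,*
$$
\Big|\sum_jc_j(D_jD_j^\top-\Sigma_j)\Big|_\infty\prec h^{1/2}.
$$

*Proof.* (i) The indices $j\le\ell$ contribute $O(\ell^2)$. Let $j>\ell$. If each $\bar e_i$ in $\Gamma_j$ is replaced by $G(t_j,\Upsilon_i)$, the result is $\Sigma_j+O(\Theta^2\chi^\ell)$, by (A.1). Each replacement has $L^2$ norm $O(\Theta\chi^\ell+\sum_{j-\ell<a\le j}v_a)$. By the Cauchy–Schwarz inequality,
$$
|\Gamma_j-\Sigma_j|_\infty\lesssim\ell\Theta\Big(\Theta\chi^\ell+\sum_{j-\ell<a\le j}v_a\Big).
$$
Sum over $j$ and use (B3).

(ii) Define $\bar D_j$ like $D_j$, with $\bar e$ in place of $\hat e$. By (A.8), $\|\bar D_{jk}\|_r\le C_r\sqrt\ell$. By Lemma A.4(ii), $|D_j-\bar D_j|_\infty\lesssim\sqrt L\,h^2\le h^{1/2}$ w.o.p. Hence $\max_j|D_j|_\infty\prec1$. Given the data, any sum $\sum_jc_jV^*_{jk}$ is centred normal with standard deviation at most $|c|\max_j|D_j|_\infty$. So $V^*$ is regular.

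For the second claim, set $c_j=0$ for $j<L$ and $j>n$. This changes the sum by $O(Ls^2)=O(h^3)$ and preserves the conditions on $c$. Replacing $D_j$ by $\bar D_j$ costs $\prec h^{1/2}$. The $\bar D_j$ are independent within each residue class modulo $L+\ell$, so (A.8) gives
$$
\Big|\sum_jc_j(\bar D_j\bar D_j^\top-\mathbb E\bar D_j\bar D_j^\top)\Big|_\infty\prec\sqrt L\,|c|\lesssim\sqrt L\,s\le h^{3/2}.
$$

It remains to bound the bias. At most $\ell^2$ correlated pairs straddle the left end of a block. Therefore, entrywise,
$$
\mathbb E\bar D_j\bar D_j^\top=\frac1L\sum_{i=j-L+1}^j\Gamma_i+O(\ell^2/L),\qquad j\ge L.
$$
By (i),
$$
\sum_jc_j\mathbb E\bar D_j\bar D_j^\top=\sum_i\Big(\frac1L\sum_{a=0}^{L-1}c_{i+a}\Big)\Sigma_i+O(\ell^2/L+\ell^2s^2\Theta^2).
$$
Since $\sum_i|c_{i+a}-c_i|\lesssim Ls^2\le h^3$ for $0\le a<L$, the right side is $\sum_ic_i\Sigma_i+O(\ell^2h^2)$. $\square$

### A.4 Monotone rearrangement and boundary issues

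*Proof of Lemma 3.1.* Let $\omega$ be the supremum in the statement. Put $\theta=m'(t)$ and $y=\tilde m(t)+\omega+2\theta/N$. We claim that, for all $u\in[0,1]$,
$$
F\Big(\frac{y-\tilde m(u)}b\Big)\ge F\Big(\frac{\theta(t+2/N-u)}b\Big).
$$
For $|u-t|\le\delta$ this follows from the definition of $\omega$. For $u<t-\delta$ we have $y-\tilde m(u)\ge M\delta-2b=b$, so the left side is $1$. For $u>t+\delta$ we have $t+2/N-u\le-b/M$, so the right side is $0$.

As a function of $u$, the right side decreases from $1$ to $0$ within $[t-\delta,t+\delta]$. Because $F(x)+F(-x)=1$, its integral over $[0,1]$ is $t+2/N$. By monotonicity, its Riemann sum at the $u_i$ is within $1/N$ of this integral. Hence $\Phi(y)>t$, and so $\hat m_I(t)<y$.

Reversing the signs of $\omega$ and $2/N$ gives $\Phi(\tilde m(t)-\omega-2\theta/N)<t$ in the same way. $\square$

Let $\tau=\max_k\max(h_k,\,b_k\log b_k^{-1})$ and $\mathcal T=[\tau,1-\tau]$. Note that $\tau\to0$ and $\mathcal T\subset J_k$ for all $k$.

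**Lemma A.3.** *W.o.p., $|\hat m_{I,k}-m_k|\lesssim h^2$ on $[h_k/2,1-h_k/2]$ for all $k$, and $\hat{\mathcal T}$ is an interval whose endpoints are within $O(h^2)$ of those of $\mathcal T$.*

*Proof.* By Lemma A.4(ii), $\sup|\tilde m_k-m_k|\lesssim h^2=o(b)$ w.o.p. Lemma 3.1 then applies, with right side $O(h^2+b^2+1/N)=O(h^2)$. This proves the first claim.

Also $\min_{J_k}\tilde m_k=m_k(h_k)+O(h^2)$. By (A2), for a large constant $C$,
$$
\hat m_{I,k}(h_k-Ch^2)\le\min_{J_k}\tilde m_k\le\hat m_{I,k}(h_k+Ch^2).
$$
Applying $\Phi_k$ gives $|\Phi_k(\min_{J_k}\tilde m_k)-h_k|\le Ch^2$. The maximum is treated likewise. Intersecting the intervals that define $\hat{\mathcal T}$ proves the second claim. $\square$

### A.5 Uniform bounds for the smoothers

**Lemma A.4.** *(i) The weights $w_{jk}(u)$ vanish for $|t_j-u|>h_k$, are $O(s^2)$, and have increments $O(s^4)$ in $j$. For $u$ near $J_k$ they sum to $1+o(1)$. If $z$ is regular and $\delta\ge h^2$, then*
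$$
\max_k\sup_u|Z_k^z(u)|\prec s,\qquad\max_k\sup_{|u-t|\le\delta}|Z_k^z(u)-Z_k^z(t)|\prec s\delta/h.
$$
*(ii) W.o.p., for all $k$, we have $|\tilde m_k-m_k|\lesssim h^2$ on $[0,1]$ and $|\tilde m_k-m_k-Z_k^e|\lesssim r_n$ near $J_k$.*

*Proof.* The local linear weights for bandwidth $h_k$ are
$$
\frac1{nh_k}\,\frac{\mu_2-\mu_1x_j}{\mu_0\mu_2-\mu_1^2}K_r(x_j),\qquad\mu_a=\frac1{nh_k}\sum_jx_j^aK_r(x_j)=\nu_a+O(s^2),
$$
and similarly for $h_k/\sqrt2$. The range of integration in $\nu_a$ contains $[0,1]$ or $[-1,0]$. The moment matrix of $K_r$ on either interval is positive definite, so all denominators are bounded away from zero.

Write $\tilde m_k(u)=\sum_j\tilde w_{jk}(u)y_{jk}$. Both $w_{jk}$ and $\tilde w_{jk}$ vanish for $|t_j-u|>h_k$, are $O(s^2)$, and are $O(s^2/h)$-Lipschitz in $u$ and in $t_j$.

Suppose $u$ is near $J_k$. The range of integration then misses only an end piece of $[-1,1]$ of length $O(b/h)$. On that piece $K_r=O(b/h)$, because $K_r$ is Lipschitz and $K_r(\pm1)=0$. Since $s^2\le b^2/h^2$,
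$$
w_{jk}(u)\ \text{and}\ \tilde w_{jk}(u)\ \text{both equal}\ \frac{\tilde K_r(x_j)+O(b^2/h^2)}{nh_k}. \tag{A.7}
$$
Part (i) follows from these facts, from $\int\tilde K_r=1$, and from Lemma A.5.

For (ii), the weights $\tilde w$ reproduce linear functions. By (A1),
$$
\tilde m_k(u)-m_k(u)=\tfrac12m_k''(u)h_k^2\sum_j\tilde w_{jk}(u)x_j^2+O(h^3)+\sum_j\tilde w_{jk}(u)e_{jk}.
$$
On $[0,1]$ the first term is $O(h^2)$. By Lemma A.5, the last is uniformly $\prec s\le h^{5/2}$. This proves the first bound.

Near $J_k$ the first term is $O(b^2)$, by (A.7) and $\int x^2\tilde K_r(x)\,dx=0$. By (A.7) and Lemma A.5, the last term differs from $Z_k^e(u)$ uniformly by $\prec sb^2/h^2$. Now use (A.3). $\square$

### A.6 Auxiliary results

The three quoted tools are as follows.

1. **Marcinkiewicz–Zygmund inequality.** For independent centred real $Y_j$ and $r\ge2$, $\|\sum_jY_j\|_r^2\le C_r\sum_j\|Y_j\|_r^2$.
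2. **Kantorovich–Rubinstein duality** (Dudley, 2002, Section 11.8). For two laws on $\mathbb R^d$ with finite means, the minimum of $\mathbb E|Y-Y'|_\infty$ over their couplings is attained. It equals the supremum of $|\mathbb Ef(Y)-\mathbb Ef(Y')|$ over all $f$ that are 1-Lipschitz for $|\cdot|_\infty$.
3. **Nazarov's inequality** (Nazarov, 2003; Chernozhukov et al., 2017, Lemma A.1). If $X\in\mathbb R^d$ is centred Gaussian with all variances at least $c>0$, then $\mathbb P(x<|X|_\infty\le x+a)\le C_c\,a\sqrt{\log(2d)}$ for all $x\in\mathbb R$ and $a>0$.

Suppose centred variables $Y_j$ are independent within each residue class modulo $Q$. Applying the first tool to each class, and then the Cauchy–Schwarz inequality, gives
$$
\Big\|\sum_jY_j\Big\|_r^2\le C_rQ\sum_j\|Y_j\|_r^2. \tag{A.8}
$$

**Lemma A.5.** *The arrays $\bar e$, $e$ and $V$ are regular. Let $z$ be regular, and let $c_{jk}(\theta)$ be deterministic and $O(1)$-Lipschitz in $\theta\in\Xi_k\subset[0,1]^2$. If $\sum_jc_{jk}(\theta)^2\lesssim\lambda^2$ with $\lambda\ge n^{-2}$, then*
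$$
\max_k\sup_{\theta\in\Xi_k}\Big|\sum_jc_{jk}(\theta)z_{jk}\Big|\prec\lambda.
$$

*Proof.* Inequality (A.8) with $Q=\ell$ and $Q=1$ shows that $\bar e$ and $V$ are regular. So is $e$, because $\sum_j|e_j-\bar e_j|\le1/n$ w.o.p.

For the last claim, take a union bound over $k$ and over an $n^{-3}$-net of $\Xi_k$ with $O(n^6)$ points. Moving to the nearest net point changes the sum by $O(n^{-2}\max_{j,k}|z_{jk}|)\prec n^{-2}$. $\square$
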